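\documentclass[aps,prx,amsmath,amssymb,onecolumn,notitlepage]{revtex4-2}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}
\begin{document}

\title{Three-fold way of entanglement generation in arbitrary dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the entanglement that a gate from the circular unitary, orthogonal or symplectic ensemble (CUE, COE, CSE) creates from a product state of an $m\times n$ system. Here $2\le m\le n$, time reversal acts separately on the two subsystems, and $mn$ is even for the CSE. For two qubits, Kalsi, Romito and Schomerus found that the mean linear entropy decreases in the order CUE, COE, CSE. We obtain the exact law of the entanglement spectrum in all dimensions, and determine how far this ordering extends. The CUE always dominates the other two ensembles stochastically in the majorisation order, and hence in every quantile of every entanglement measure. The COE dominates the CSE in this sense if and only if $m=2$. Nevertheless, in all dimensions the three-fold ordering holds strictly for the mean von Neumann entropy, and for the mean Tsallis entropies of every index $0<q\le2$. This range is optimal, as for each $q>2$ the COE and CSE change places in suitable dimensions. As an application, we prove the ordering of the mean entanglement entropy in monitored brickwork circuits of any size and depth when the measurement rate is sufficiently close to one.
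\end{abstract}
\maketitle

\section{Introduction}

Random quantum circuits reduce chaotic many-body dynamics to a sequence of local gates, each of which creates some entanglement. If the circuit is also monitored, measurements remove entanglement again, and numerical studies show that the competition leads to a transition from a volume law to an area law \cite{Skinner,Li,Chan}. The gates are usually drawn from the circular unitary ensemble (CUE). Time-reversal symmetry replaces this by the circular orthogonal or symplectic ensemble (COE or CSE) \cite{Dyson}, and it is natural to ask which of the three ensembles entangles most.

Kalsi, Romito and Schomerus \cite{KRS} addressed this question for two qubits. They derived the distribution of the Cartan parameters of the gate in each ensemble (for the CUE see also Ref.~\cite{Musz}). From it they obtained the mean squared concurrence created from a product state, which is $2/5$ in the CUE, $13/35$ in the COE and $1/3$ in the CSE. Their simulations of monitored circuits display the same ordering for the von Neumann entropy and for the critical measurement rate.

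In higher dimensions, the exact comparisons known to us concern second moments of the gate. The mean linear entropy is known for the CUE \cite{Zanardi} and the COE \cite{Gorin,Abreu}, and the second moments of the COE and CSE have been used to study operator spreading \cite{HunterJones,Tan}. Higher moments enter the replica treatment of time-reversal-symmetric circuits in Ref.~\cite{Khanna}. The full entanglement spectrum \cite{Lloyd} and the mean von Neumann entropy \cite{Page,Foong} are classical results for the CUE, whose output is a Haar-random state. A comparison of one averaged quantity, however, says little about others. The intrinsic way to compare bipartite pure states is majorisation of their spectra, which decides whether one can be converted into the other by local operations and classical communication (LOCC) \cite{Nielsen}. This is a demanding relation: two independent Haar-random states of large dimension are typically incomparable \cite{Jain}.

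In this work, we compare the three ensembles at the level of the entire spectrum, for subsystems of any dimensions $2\le m\le n$ (with $mn$ even for the CSE). We first find the exact law of the spectrum and the analogues of Page's formula (Theorem~\ref{thm:law}). We then show that the outputs can be coupled so that the CUE state is always LOCC-convertible into the COE state, and likewise into the CSE state. The corresponding relation between the COE and CSE holds exactly when $m=2$ (Theorem~\ref{thm:major}). For $m\geq3$ the ordering survives on average for the von Neumann entropy and for all Tsallis entropies of index $0<q\le2$, and this range cannot be enlarged (Theorem~\ref{thm:mean}). The ordering of Ref.~\cite{KRS} is the case $m=n=q=2$, so it lies at the very end of the range of indices in which it is universal.

The paper proceeds as follows. Section~\ref{sec:local} treats a single gate and contains the three theorems just described. Section~\ref{sec:circuit} applies them to frequently monitored circuits, and Section~\ref{sec:concl} gives our conclusions. Appendix~\ref{app:BM} shows that Brownian motion of the entanglement spectrum preserves Schur convexity, which is the main tool for Theorem~\ref{thm:major}. Appendices~\ref{app:page} and \ref{app:large} contain the entropy calculations.

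\section{Local entanglement generation}\label{sec:local}

Throughout, $2\le m\le n$, and we write
\begin{equation}
N=mn,\qquad \nu=(N-1)/2,\qquad (x)_j=\Gamma(x+j)/\Gamma(x).
\end{equation}
Let $W$ be Haar distributed in $\mathrm U(N)$. As in Ref.~\cite{KRS}, the gate on $\mathbb C^m\otimes\mathbb C^n$ is
\begin{equation}
U=W\ \ (\text{CUE},\ \beta=2),\qquad U=W^TW\ \ (\text{COE},\ \beta=1),\qquad U=-JW^TJW\ \ (\text{CSE},\ \beta=4).
\end{equation}
The transpose refers to a product basis, and $J=i\sigma_y\otimes\openone$ acts within one subsystem of even dimension. \emph{Every statement about the CSE assumes that $N$ is even.}

We apply $U$ to a normalised product vector $\phi$ and arrange the coefficients of $U\phi$ in an $m\times n$ matrix $\Psi$. The reduced density matrix is $\rho=\Psi\Psi^\dagger$. Its eigenvalues, in random order, form a point $\lambda$ of the simplex $\Sigma=\{\lambda_i\ge0,\ \sum_i\lambda_i=1\}$. Probabilities and averages in the three ensembles are denoted by $\Prob_\beta$ and $\E_\beta$. The law of $\lambda$ will turn out not to depend on $\phi$. Thus $\E_\beta F$ is also the ensemble average of the entangling power defined by any function $F(\lambda)$.

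\subsection{Entanglement spectrum generated by random gates}

In the CUE we can write $\Psi=\Xi/\sqrt T$, where $\Xi$ has independent standard complex Gaussian entries. The variable $T=\tr\Xi\Xi^\dagger$ is Gamma distributed with parameter $N$ and independent of $\Psi$. The spectrum has the density \cite{Lloyd}
\begin{equation}\label{eq:P2}
P_2(\lambda)\propto\prod_{i<l}(\lambda_i-\lambda_l)^2\prod_i\lambda_i^{\,n-m}.
\end{equation}
We will use two descriptions of the matrix element $r=\rho_{11}$. By unitary invariance, conditionally on $\lambda$,
\begin{equation}\label{eq:ry}
r=\sum_i y_i\lambda_i,\qquad y\text{ uniform on }\Sigma .
\end{equation}
Alternatively, separating the first row of $\Psi$ gives
\begin{equation}\label{eq:pencil}
\Psi^\dagger\Psi=r\Pi+(1-r)\sigma .
\end{equation}
Here $\Pi$ is a rank-one projector, $\sigma$ is a density matrix of rank $m-1$, and $r$ has the law $\mathrm{Beta}(n,N-n)$ and is independent of $(\Pi,\sigma)$. In particular $\E_2r^j=(n)_j/(N)_j$. For real $j>-n$ we define the tilted average
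\begin{equation}
\langle F\rangle_j=\E_2[Fr^j]/\E_2[r^j].
\end{equation}
All three ensembles can be expressed through this one family.

\begin{theorem}\label{thm:law}
For every product input and every bounded measurable symmetric function $F(\lambda)$,
\begin{equation}\label{eq:mix}
\E_2F=\langle F\rangle_0,\qquad \E_4F=\langle F\rangle_{-1},\qquad
\E_1F=\sum_{j\ge0}w_j\langle F\rangle_j,\quad w_j=\frac{(\nu)_j}{2(N)_j}.
\end{equation}
The spectrum has the density $h_\beta(\lambda)P_2(\lambda)$, where
\begin{equation}\label{eq:dens}
h_1=\frac12\sum_i\frac{\lambda_i^{m-1}\,{}_3F_2(\nu,1,1;m,n;\lambda_i)}{\prod_{l\ne i}(\lambda_i-\lambda_l)},\qquad
h_4=\frac{(m-1)(n-1)}{N-1}\sum_i\frac{\lambda_i^{m-2}\ln\lambda_i}{\prod_{l\ne i}(\lambda_i-\lambda_l)} .
\end{equation}
With $\psi$ the digamma function, the von Neumann entropy $S=-\tr\rho\ln\rho$ satisfies
\begin{equation}\label{eq:Sj}
\langle S\rangle_j=\psi(N+j+1)-\psi(n)-\frac1{N+j}\left[\frac{m(m-1)}2+(m+j)(n+j)\frac{\psi(n+j+1)-\psi(n)}{j+1}\right].
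\end{equation}
Hence $\E_1S=\sum_jw_j\langle S\rangle_j$, and the limit $j\to-1$ gives
\begin{equation}
\E_4S=\sum_{k=n}^{N-1}\frac1k-\frac{m-1}{N-1}\left[\frac m2+(n-1)\psi'(n)\right].
\end{equation}
\end{theorem}

\begin{proof}
Let $M=W^TW$ for the COE and $M=W^TJW$ for the CSE. As $J$ is a local unitary, $M\phi$ and $U\phi$ have the same spectrum. The substitution $W\to WV$ with $V\phi=\phi$ preserves the Haar measure and sends $M\phi$ to $V^TM\phi$. The matrices $V^T$ range over all unitaries that fix the conjugate vector $\bar\phi$. Up to a phase, the law of $M\phi$ is therefore determined by that of its squared overlap $x=|\phi^TM\phi|^2$ with $\bar\phi$. Since $\bar\phi$ is a product vector, a local change of basis lets us take $x=|\Psi_{11}|^2$.

In the CSE, $M$ is antisymmetric and $x=0$. Thus $\Psi$ is obtained by normalising $\Xi$ with the entry $\Xi_{11}$ set to zero. Multiplication from the right by an independent Haar unitary leaves $\rho$ unchanged. It gives the first row a uniform direction, while the other rows remain independent Gaussians. The squared norm of the first row is Gamma distributed with parameter $n-1$ instead of $n$. This is the Gaussian law tilted by $1/(Tr)$, which proves $\E_4F=\langle F\rangle_{-1}$.

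In the COE, $x=|v^Tv|^2$ for a uniform unit vector $v$. A standard complex Gaussian vector $z\in\mathbb C^N$ has $\E|z^Tz|^{2k}=4^kk!(N/2)_k$ and $\E|z|^{4k}=(N)_{2k}$. Hence $x$ has moments $k!/(\nu+1)_k$, and the known law $\mathrm{Beta}(1,\nu)$ \cite{Pereyra}. For a Haar state the law is $\mathrm{Beta}(1,2\nu)$, so the relative density is
\begin{equation}
\tfrac12(1-x)^{-\nu}=\sum_{j\ge0}w_j\,\frac{x^j}{\E_2x^j},\qquad \E_2x^j=\frac{j!}{(N)_j}.
\end{equation}
Right unitary invariance gives $\E_2[x^j\,|\,\rho]\propto r^j$, and Eq.~\eqref{eq:mix} follows. Equivalently,
\begin{equation}\label{eq:g}
h_\beta=\E_2[g_\beta(r)\,|\,\lambda],\qquad g_1(r)=\frac12\sum_{j\ge0}\frac{(\nu)_j}{(n)_j}r^j,\qquad g_4(r)=\frac{n-1}{(N-1)r}.
\end{equation}
We obtain Eq.~\eqref{eq:dens} from Eq.~\eqref{eq:ry} and the Hermite--Genocchi formula
\begin{equation}\label{eq:HG}
\E_2[\Phi^{(m-1)}(r)\,|\,\lambda]=(m-1)!\sum_i\frac{\Phi(\lambda_i)}{\prod_{l\ne i}(\lambda_i-\lambda_l)}.
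\end{equation}
Equation~\eqref{eq:Sj} is derived in Appendix~\ref{app:page}.
\end{proof}

For two qubits the mean entropies are $1/3$ in the CUE, approximately $0.313$ in the COE, and $5/6-\pi^2/18\approx0.285$ in the CSE.

Polynomial averages take a particularly simple form. Let $\cV_k$ be the space of real symmetric polynomials of degree at most $k$, regarded as functions on $\Sigma$, with the inner product $\E_2[FG]$. Let $\cH_k$ be the orthogonal complement of $\cV_{k-1}$ in $\cV_k$, with $\cH_0$ the constants. Note that $\cH_1=\{0\}$. We write $\lambda_*=(1,0,\ldots,0)$.

\begin{lemma}\label{lem:modes}
For $F\in\cH_k$, with $\kappa_k=k!/(N-1)_k$,
\begin{equation}\label{eq:modes}
\langle F\rangle_j=\frac{j(j-1)\cdots(j-k+1)}{(N+j)_k}F(\lambda_*),\qquad
\E_1F=\frac{\nu}{\nu+k}\kappa_kF(\lambda_*),\qquad \E_4F=(-1)^k\kappa_kF(\lambda_*).
\end{equation}
\end{lemma}

\begin{proof}
By Eq.~\eqref{eq:pencil}, $\E_2[F\,|\,r]$ is a polynomial in $r$ of degree at most $k$, with value $F(\lambda_*)$ at $r=1$. Since $\langle r^l\rangle_j=(n+j)_l/(N+j)_l$, the product $(N+j)_k\langle F\rangle_j$ is a polynomial in $j$ of degree at most $k$, whose coefficient of $j^k$ is $F(\lambda_*)$. It vanishes at $j=0,\ldots,k-1$, because $\E_2[r^j|\lambda]\in\cV_j$. This proves the first formula, and $j=-1$ gives the third. Summing the first against $w_j$ gives
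\begin{equation}
\E_1F=\frac{(\nu)_k\,k!}{2(N)_{2k}}\,{}_2F_1(\nu+k,k+1;N+2k;1)\,F(\lambda_*),
\end{equation}
which Gauss's summation formula reduces to the second.
\end{proof}

For example, $\tr\rho^2$ has the CUE average $(m+n)/(N+1)$, and the remainder lies in $\cH_2$. Therefore
\begin{equation}\label{eq:lin}
\E_\beta(1-\tr\rho^2)=\frac{(m-1)(n-1)}{N+1}(1-\tau_\beta),\qquad
\tau_2=0,\quad\tau_1=\frac2{N(N+3)},\quad\tau_4=\frac2{N(N-1)}.
\end{equation}
This agrees with Refs.~\cite{Zanardi,Abreu}, and for $m=n=2$ it is half the mean squared concurrence of Ref.~\cite{KRS}.

\subsection{Ordering of the entanglement spectra}

We write $\lambda\prec\lambda'$ if, for every $k$, the sum of the $k$ largest entries of $\lambda$ is at most that of $\lambda'$. Functions that increase in this order are called Schur convex, and they include all symmetric convex functions \cite{MOA}. By Nielsen's theorem \cite{Nielsen}, a pure state with spectrum $\lambda$ can be converted with certainty by LOCC into one with spectrum $\lambda'$ if and only if $\lambda\prec\lambda'$. Every entanglement measure therefore decreases in this order.

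We say that one ensemble \emph{dominates} another if their spectra $\lambda$ and $\lambda'$ can be realised on one probability space so that $\lambda\prec\lambda'$ almost surely. For every entanglement measure and every threshold, the first ensemble is then at least as likely as the second to exceed the threshold. This covers all R\'enyi entropies, the negativity and the geometric measure.

\begin{theorem}\label{thm:major}
(a) For all $2\le m\le n$, the CUE dominates both the COE and the CSE.\\
(b) If $m=2$, the COE dominates the CSE.\\
(c) If $m\ge3$, neither of the COE and the CSE dominates the other.
\end{theorem}

The proof uses the generator $\cL$ of a Brownian motion of the spectrum. Its properties are collected in the following lemma, which is proved in Appendix~\ref{app:BM}.

\begin{lemma}\label{lem:BM}
Let $\cL$ act on $\cH_k$ as multiplication by $-k(k+N-1)$. If $F$ and $G$ are symmetric polynomials that are Schur convex on $\Sigma$, then $\E_2[G\,e^{t\cL}F]$ is nonincreasing in $t\ge0$. In particular, $\E_2[FG]\ge\E_2F\,\E_2G$.
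\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:major}]
We first reduce domination to an inequality for polynomials. By Strassen's theorem \cite{Strassen,KKO}, two laws on a compact metric space with a closed partial order admit an ordered coupling if and only if their averages of all continuous increasing functions are ordered. We apply this to the decreasingly ordered spectra. A continuous Schur-convex $F$ is the uniform limit of its Bernstein polynomials $\lambda\mapsto\E F(X/k)$, where $X$ is multinomial with $k$ trials and probabilities $\lambda$. These symmetric polynomials are again Schur convex \cite{Rinott}. It therefore suffices to compare the averages of Schur-convex symmetric polynomials $F$.

(a) Expand $1/r=\sum_{k\ge0}(1-r)^k$ in Eq.~\eqref{eq:g}. Then both $h_1$ and $h_4$ are sums, with positive coefficients, of the functions $\E_2[r^k|\lambda]$ or $\E_2[(1-r)^k|\lambda]$. By Eq.~\eqref{eq:ry} these are nonnegative symmetric polynomials that are convex on $\Sigma$. The sums converge in $L^1$, so Lemma~\ref{lem:BM} shows that
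\begin{equation}\label{eq:decr}
t\mapsto\E_\beta[e^{t\cL}F]\quad\text{is nonincreasing for }\beta=1,4.
\end{equation}
Comparing $t=0$ with $t\to\infty$ gives $\E_\beta F\ge\E_2F$.

(b) For $m=2$, symmetric polynomials on $\Sigma$ are polynomials in $(\lambda_1-\lambda_2)^2$, so $\cH_k=\{0\}$ for odd $k$. Furthermore $\nu^2+k(k+N-1)=(\nu+k)^2$, so that
\begin{equation}
\frac\nu{\nu+k}=\int_0^\infty\frac{\nu e^{-\nu^2t}}{\sqrt{\pi t}}\,e^{-k(k+N-1)t}\,dt .
\end{equation}
Lemma~\ref{lem:modes} now gives
\begin{equation}
\E_1F=\int_0^\infty\frac{\nu e^{-\nu^2t}}{\sqrt{\pi t}}\;\E_4[e^{t\cL}F]\,dt .
\end{equation}
In other words, the COE spectrum is the CSE spectrum after Brownian motion for a random time. The weight is a probability density, and Eq.~\eqref{eq:decr} yields $\E_1F\le\E_4F$.

(c) The CSE cannot dominate the COE, because $\tau_4>\tau_1$ in Eq.~\eqref{eq:lin}. For the other direction we consider nearly separable outputs. The largest eigenvalue is at least the squared overlap $x$ with the product vector $\bar\phi$. Hence
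\begin{equation}\label{eq:tail1}
\Prob_1(\lambda_{\max}\ge1-\epsilon)\ge\Prob_1(x\ge1-\epsilon)=\epsilon^\nu .
\end{equation}
In the CSE, suppose that $\lambda_1\ge1-\epsilon\ge1/2$. Equation~\eqref{eq:ry} gives $r\ge(y_1\lambda_1)^{3/4}(y_2\lambda_2)^{1/4}$, and $y_1^{-3/4}y_2^{-1/4}$ is integrable. Therefore $h_4\le C\lambda_2^{-1/4}$, where $C$ denotes constants depending on $m$ and $n$. Rescaling $\lambda_2,\ldots,\lambda_m$ by $\epsilon$ in Eq.~\eqref{eq:P2}, we find
\begin{equation}\label{eq:tail4}
\Prob_4(\lambda_{\max}\ge1-\epsilon)\le C\epsilon^{(m-1)(n-1)-1/4}.
\end{equation}
As $m\ge3$ and $N$ is even, we have $n\ge4$, and so
\begin{equation}
(m-1)(n-1)-\nu=\tfrac12[(m-2)(n-2)-1]\ge\tfrac12 .
\end{equation}
For small $\epsilon$ the probability \eqref{eq:tail1} thus exceeds \eqref{eq:tail4}. This is impossible if the COE dominates the CSE.
\end{proof}

\subsection{Ordering of the averaged entropies}

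For $m\ge3$, the comparison of the COE and CSE depends on the entanglement measure. We now examine it for the Tsallis entropies
\begin{equation}
S_q=\frac{1-\tr\rho^q}{q-1}=-\tr f_q(\rho),\qquad f_q(x)=\frac{x^q-x}{q-1},\qquad q>0 .
\end{equation}
These include the von Neumann entropy $S_1=S$, with $f_1=x\ln x$, and the linear entropy $S_2$. More generally, we call a continuous function $f$ on $[0,1]$ \emph{admissible} if on $(0,1)$
\begin{equation}\label{eq:adm}
f''(x)=c+\int_{[0,\infty)}\frac{d\omega(s)}{(x+s)^2},
\end{equation}
where the constant $c$ and the measure $\omega$ are nonnegative and not both zero. This is L\"owner's representation for an operator-monotone derivative $f'$. The function $f_q$ is admissible for $0<q\le2$, since $f_q''=qx^{q-2}$ and $x^{q-2}\propto\int_0^\infty s^{q-1}(x+s)^{-2}ds$ for $0<q<2$.

\begin{theorem}\label{thm:mean}
(a) For all $2\le m\le n$ with $N$ even, and every admissible $f$, we have $\E_2\tr f(\rho)<\E_1\tr f(\rho)<\E_4\tr f(\rho)$. In particular,
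\begin{equation}\label{eq:order}
\E_2S_q>\E_1S_q>\E_4S_q\qquad(0<q\le2).
\end{equation}
(b) For fixed $m\ge2$ and $q>0$, as $n\to\infty$ with $N$ even,
\begin{equation}\label{eq:asym}
\E_1S_q-\E_4S_q=\frac{2q(m-1)m^{1-q}}{N^3}\big[2-(m-2)(q-2)\big]+O(N^{-7/2}).
\end{equation}
Thus for each $q>2$ the second inequality in Eq.~\eqref{eq:order} is reversed when $m>2+2/(q-2)$ and $n$ is sufficiently large.\\
(c) For $q=3$ it is reversed if and only if $(m-2)(n-2)(N+3)>2(m+n)(N+5)$. For two qudits of equal even dimension $d$, this means $d\ge8$.
\end{theorem}

Parts (b) and (c) are proved in Appendix~\ref{app:large}. For part (a) we count sign changes, in the manner of Karlin and Novikoff \cite{Karlin}. The argument rests on an exact coincidence: after a linear correction, the COE and CSE weights do not distinguish the functions $1$, $r$ and $\ln(1-r)$.

\begin{lemma}\label{lem:sign}
Let
\begin{equation}
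K(r)=g_4(r)-g_1(r)+\frac{2N}{N-1}(mr-1).
\end{equation}
If $u$ is bounded and twice continuously differentiable on $(0,1)$, and $(1-r)^2u''(r)$ is strictly decreasing, then $\E_2[K(r)u(r)]>0$.
\end{lemma}

\begin{proof}
Since $\E_2r=1/m$, we have
\begin{equation}\label{eq:Kphi}
\E_2[K\varphi]=\langle\varphi\rangle_{-1}-\sum_jw_j\langle\varphi\rangle_j+\frac{2N}{N-1}\big(\langle\varphi\rangle_1-\langle\varphi\rangle_0\big).
\end{equation}
The Beta integrals give $\langle1-r\rangle_j=(N-n)/(N+j)$ and $\langle\ln(1-r)\rangle_j=\psi(N-n)-\psi(N+j)$. Gauss's formula gives $\sum_j(\nu)_j/(z)_j=(z-1)/(z-\nu-1)$ for $z>\nu+1$. Its value at $z=N+1$ and its derivative at $z=N$ show that
\begin{equation}
\sum_j\frac{w_j}{N+j}=\frac1{N+1},\qquad\sum_jw_j\,[\psi(N+j)-\psi(N)]=\frac1{N-1}.
\end{equation}
Substituting in Eq.~\eqref{eq:Kphi}, we find that $K$ is orthogonal to the span $\mathcal T$ of $1$, $r$ and $\ln(1-r)$.

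Because $\ln(1-r)$ is strictly concave, $\mathcal T$ contains functions with any prescribed pattern of at most two sign changes, and permits interpolation at any three points. By the first property and orthogonality, $K$ changes sign at least three times in $(0,1)$. On the other hand $K'''<0$ by Eq.~\eqref{eq:g}, so $K$ has at most three zeros. Since $K(0^+)=+\infty$, its signs are $+,-,+,-$, separated by points $r_1<r_2<r_3$.

Choose $\varphi\in\mathcal T$ equal to $u$ at these points, and put $v=u-\varphi$. As $(1-r)^2\varphi''$ is constant, $(1-r)^2v''$ is strictly decreasing. By Rolle's theorem, $v'$ vanishes in both $(r_1,r_2)$ and $(r_2,r_3)$, and $v''$ vanishes between these two zeros. Hence $v''$ has the signs $+,-$, then $v'$ has the signs $-,+,-$, and $v$ has the same signs as $K$. It follows that $\E_2[Ku]=\E_2[Kv]>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mean}(a)]
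An admissible $f$ is strictly convex, so $\tr f(\rho)$ is strictly Schur convex. The CUE and COE spectra have different laws by Eq.~\eqref{eq:lin}. The coupling of Theorem~\ref{thm:major}(a) therefore gives the first inequality.

For the second, $\E_2[mr-1\,|\,\lambda]=0$ implies
\begin{equation}\label{eq:diffK}
\E_4\tr f(\rho)-\E_1\tr f(\rho)=\E_2[K(r)\,\tr f(\rho)].
\end{equation}
Condition on $(\Pi,\sigma)$ in Eq.~\eqref{eq:pencil}. Almost surely their ranges span a space of dimension $m$. On this space $\rho(r)=r\Pi+(1-r)\sigma$ is positive definite for $0<r<1$, and $X=\Pi-\sigma$ is traceless and nonzero. Put $u(r)=\tr f(\rho(r))$. In an eigenbasis of $\rho(r)$, the derivative $u''$ is the sum of $|X_{il}|^2$ times the divided difference of $f'$ at the eigenvalues $i$ and $l$. It is thus linear in $f''$, and Eq.~\eqref{eq:adm} gives
\begin{equation}
u''(r)=c\,\tr X^2-\int\partial_r^2\ln\det(\rho(r)+s)\,d\omega(s).
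\end{equation}
For any $r_0\in(0,1)$, the determinant is proportional to $\prod_i[1+(r-r_0)b_i]$, where the $b_i$ are the eigenvalues of the Hermitian matrix $(\rho(r_0)+s)^{-1/2}X(\rho(r_0)+s)^{-1/2}$. Its zeros $z$ are therefore real, and they lie outside $(0,1)$. Since $X$ has a positive eigenvalue, some $b_i$ is positive, so some zero satisfies $z\le0$. We obtain
\begin{equation}
(1-r)^2u''(r)=c\,(1-r)^2\,\tr X^2+\int\sum_z\Big(\frac{1-r}{r-z}\Big)^2d\omega(s).
\end{equation}
Each term of the sum is nonincreasing in $r$, and strictly decreasing if $z\le0$. Lemma~\ref{lem:sign} therefore applies to $u$. Averaging over $(\Pi,\sigma)$ shows that Eq.~\eqref{eq:diffK} is positive.
\end{proof}

\section{Monitored circuits}\label{sec:circuit}

\subsection{Model}

We take the circuit of Ref.~\cite{KRS}, with qudits of any even dimension $d$. A ring of an even number $L\ge4$ of sites starts in a product state. Layers of independent gates from one ensemble act alternately on the pairs $(2l-1,2l)$ and $(2l,2l+1)$. After each layer, every site is measured in the computational basis independently with probability $p$, and the outcomes follow the Born rule. Let $\overline S_\beta(p)$ be the half-chain von Neumann entropy after any given positive number of layers, including their measurements. It is averaged over all the randomness and over the position of the bipartition. Let $s_\beta=\E_\beta S$ be the single-gate entropy of Theorem~\ref{thm:law} for $m=n=d$.

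\subsection{Frequent measurements}

The ordering of $\overline S_\beta$ was observed numerically for qubits in Ref.~\cite{KRS}. When $p$ is close to one, it follows from Theorem~\ref{thm:mean} and the percolation picture of Ref.~\cite{Skinner}.

\begin{theorem}\label{thm:circ}
There is an absolute constant $C$ such that, for $1-p\le1/(12e)$ and all system sizes and depths,
\begin{equation}\label{eq:circ}
\big|\overline S_\beta(p)-(1-p)^2s_\beta\big|\le C(1-p)^3\ln d .
\end{equation}
Consequently, for each even $d$ there is a $p_0<1$, independent of size and depth, such that $\overline S_2(p)>\overline S_1(p)>\overline S_4(p)$ for all $p_0<p<1$.
\end{theorem}

\begin{proof}
Call an output wire of a gate open if it is not measured, and call two wires adjacent if they meet a common gate. For each measurement record, the final state factorises over the connected clusters of open wires, so the entropy is a sum over clusters.

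A cluster of $k$ wires contributes at most $k\ln d$. It contributes only if it contains final wires in both halves of the ring, and hence one of the at most $4k$ final wires within distance $k$ of a cut. Each wire has at most six neighbours, so it belongs to at most $(6e)^k$ connected sets of size $k$. Clusters with $k\ge3$ therefore contribute on average at most
\begin{equation}
\sum_{k\ge3}4k^2[6e(1-p)]^k\ln d=O\big((1-p)^3\ln d\big).
\end{equation}

A smaller contributing cluster consists of the two outputs of a last-layer gate that straddles a cut, with both inputs measured. For a given such gate this has probability $(1-p)^2p^2$, or $(1-p)^2$ at depth one. The input is then a product state that is independent of the gate, so the mean contribution is $s_\beta$. On averaging over the bipartition, there is exactly one straddling gate. This proves Eq.~\eqref{eq:circ}, and the ordering follows from $s_2>s_1>s_4$.
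\end{proof}

\section{Conclusions}\label{sec:concl}

The two inequalities in the ordering CUE, COE, CSE have different characters. For product inputs, the CUE generates the most entanglement in every dimension and for every measure, in the strong sense of LOCC convertibility under a coupling. The COE exceeds the CSE in this sense precisely when one subsystem is a qubit. In larger dimensions, rare and nearly separable COE outputs prevent such a coupling. The mean entropies remain ordered for all indices $0<q\le2$, including the von Neumann entropy, while no larger index is ordered in all dimensions.

Two questions remain open. Our distributional results concern the output state, and do not compare the gate-to-gate distributions of the input-averaged entangling power. For circuits, we have established the ordering only at measurement rates close to one. We have not proved the ordering of the critical rates found numerically in Ref.~\cite{KRS}, for which one would have to control gates acting on entangled inputs.

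\appendix

\section{Brownian motion of the entanglement spectrum}\label{app:BM}

Here we prove Lemma~\ref{lem:BM}. The strategy of deriving a correlation inequality from an order-preserving Markov semigroup goes back to Harris \cite{Harris} and to Herbst and Pitt \cite{Herbst}. To handle colliding eigenvalues we use Laguerre operators with exchange terms, of the type studied in Ref.~\cite{Baker}, and a minimum principle like the one used by R\"osler \cite{Rosler}. The step that links these to majorisation is the identity \eqref{eq:inter} below.

\emph{The generator.} Let $D_{il}=\partial_i-\partial_l$, let $s_{il}$ exchange $\lambda_i$ and $\lambda_l$, and let $e_i$ be the coordinate vectors. For any polynomial $u$ on $\mathbb R^m$ and $i<l$, define
\begin{align}
R_{il}u&=\frac{\lambda_i\partial_iu-\lambda_l\partial_lu}{\lambda_i-\lambda_l}+\lambda_l\frac{s_{il}u-u}{(\lambda_i-\lambda_l)^2}\label{eq:R1}\\
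&=\partial_iu+\lambda_l\int_0^1(1-s)\,(D_{il}^2u)\big(\lambda-s(\lambda_i-\lambda_l)(e_i-e_l)\big)\,ds .\label{eq:R2}
\end{align}
The second form follows from Taylor's formula, and shows that $R_{il}u$ is a polynomial. Put
\begin{equation}
A=\sum_i\big[\lambda_i\partial_i^2+(n-m+1)\partial_i\big]+2\sum_{i<l}R_{il}.
\end{equation}
This operator lowers the degree by one, and preserves symmetry of polynomials.

Multiplying by powers of $|\lambda|=\sum_i\lambda_i$, we can represent any $F\in\cV_k$ by a homogeneous symmetric polynomial of degree $k$. On such polynomials we define
\begin{equation}\label{eq:L}
\cL F=|\lambda|\,AF-k(k+N-1)F .
\end{equation}
To identify this with the operator of Lemma~\ref{lem:BM}, consider the weight $\Omega=\prod_{i<l}(\lambda_i-\lambda_l)^2\prod_i\lambda_i^{n-m}e^{-\lambda_i}$ on the positive orthant. It satisfies
\begin{equation}
\Omega^{-1}\sum_i\partial_i(\lambda_i\Omega\,\partial_iF)=AF-kF .
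\end{equation}
Multiply by $\Omega G$, with $G$ symmetric and homogeneous of degree $k'$, and integrate by parts. Integrating out $|\lambda|$ then gives
\begin{equation}
\E_2[G\,AF]-k(N+k+k'-1)\,\E_2[GF]=-\E_2\sum_i\lambda_i\,\partial_iF\,\partial_iG .
\end{equation}
By Euler's relation for homogeneous functions, this is
\begin{equation}\label{eq:dir}
-\E_2[G\,\cL F]=\E_2\sum_{i<l}\lambda_i\lambda_l\,(D_{il}F)(D_{il}G).
\end{equation}
The right-hand side depends only on the restrictions of $F$ and $G$ to $\Sigma$. Hence $\cL$ is independent of the chosen degree $k$, is symmetric, and preserves each $\cV_k$ and each $\cH_k$. For $F\in\cH_k$, the function $\cL F+k(k+N-1)F=AF$ lies in both $\cH_k$ and $\cV_{k-1}$, so it vanishes, as required.

\emph{An intertwining identity.} For a symmetric polynomial $F$, define the polynomial
\begin{equation}
\mathcal DF=\frac{D_{12}F}{\lambda_1-\lambda_2}.
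\end{equation}
By the Schur--Ostrowski criterion \cite{MOA}, $F$ is Schur convex on $\Sigma$ if and only if $\mathcal DF\ge0$ on $\Sigma$. We claim that
\begin{equation}\label{eq:inter}
\mathcal DAF=B\,\mathcal DF,\qquad B=A+\partial_1+\partial_2+2R_{12}.
\end{equation}
It suffices to check this where the coordinates are distinct. Without its exchange terms, $A$ becomes
\begin{equation}
A_0=\sum_i(\lambda_i\partial_i^2+n\partial_i)+\sum_{i<l}c_{il}D_{il},\qquad c_{il}=\frac{\lambda_i+\lambda_l}{\lambda_i-\lambda_l},
\end{equation}
and $AF=A_0F$. Put $u=\mathcal DF$ and $\delta=\lambda_1-\lambda_2$, and for $l\ge3$ put $a_l=\lambda_1-\lambda_l$ and $b_l=\lambda_2-\lambda_l$. Symmetry of $F$ gives $D_{1l}F=a_l\,s_{2l}u$ and $D_{2l}F=b_l\,s_{1l}u$. It also shows that $u$ is invariant under $s_{12}$ and under permutations of $\lambda_3,\ldots,\lambda_m$. Commuting $D_{12}$ through $A_0$, and then using the product rule, we obtain
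\begin{align}
D_{12}A_0F&=A_0(\delta u)+\delta(\partial_1+\partial_2)u-2c_{12}u+2\sum_{l\ge3}\lambda_l\Big(\frac{s_{1l}u}{b_l}-\frac{s_{2l}u}{a_l}\Big),\\
A_0(\delta u)&=\delta A_0u+2\delta R_{12}u+2c_{12}u-2\delta\sum_{l\ge3}\frac{\lambda_lu}{a_lb_l}.
\end{align}
Therefore
\begin{equation}\label{eq:bracket}
\mathcal DAF=(A_0+\partial_1+\partial_2+2R_{12})u+2\sum_{l\ge3}\lambda_l\left[\frac1\delta\Big(\frac{s_{1l}u}{b_l}-\frac{s_{2l}u}{a_l}\Big)-\frac u{a_lb_l}\right].
\end{equation}
The relation $D_{1l}-D_{2l}=D_{12}$ and $\delta=a_l-b_l$ give $a_l(s_{2l}u-u)=b_l(s_{1l}u-u)$. We can thus write $s_{1l}u=u+a_lz_l$ and $s_{2l}u=u+b_lz_l$ with a common $z_l$. The square bracket in Eq.~\eqref{eq:bracket} becomes
\begin{equation}
\frac{z_l}{a_l}+\frac{z_l}{b_l}=\frac{s_{1l}u-u}{a_l^2}+\frac{s_{2l}u-u}{b_l^2}.
\end{equation}
The sum in Eq.~\eqref{eq:bracket} is then exactly $(A-A_0)u$, which proves Eq.~\eqref{eq:inter}.

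\emph{A minimum principle.} Suppose that a polynomial $u$ is nonnegative on the closed orthant and vanishes at a point of it. At that point $\partial_iu\ge0$, $\lambda_i\partial_iu=0$ and $\lambda_i\partial_i^2u\ge0$ for all $i$. If $\lambda_i\ne\lambda_l$, Eq.~\eqref{eq:R1} gives $R_{il}u\ge0$. If $\lambda_i=\lambda_l$, Eq.~\eqref{eq:R2} gives $R_{il}u=\partial_iu+\frac12\lambda_lD_{il}^2u\ge0$. Hence $Bu\ge0$ at that point.

\emph{Preservation of Schur convexity.} Let $F$ be Schur convex and homogeneous of degree $k\ge2$, and put
\begin{equation}
v_t=e^{k(k+N-1)t}\,\mathcal De^{t\cL}F .
\end{equation}
Since $\mathcal D$ commutes with multiplication by $|\lambda|$, Eqs.~\eqref{eq:L} and \eqref{eq:inter} give $\partial_tv_t=|\lambda|Bv_t$. Choose $C>\max_\Sigma B|\lambda|^{k-2}$ and $\epsilon>0$. The polynomial $v_t^\epsilon=v_t+\epsilon e^{Ct}|\lambda|^{k-2}$ is homogeneous, and is strictly positive on $\Sigma$ at $t=0$.

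Suppose that there is a first time at which $v_t^\epsilon$ vanishes at a point of $\Sigma$. At this time it is nonnegative on the orthant by homogeneity, and $\partial_tv_t^\epsilon\le0$ at that point. But the minimum principle gives
\begin{equation}
\partial_tv_t^\epsilon=Bv_t^\epsilon+\epsilon e^{Ct}\big(C-B|\lambda|^{k-2}\big)>0
\end{equation}
there, which is a contradiction. Letting $\epsilon\to0$, we conclude that $e^{t\cL}F$ is Schur convex for all $t\ge0$.

Finally, let $G$ also be Schur convex. On $\Sigma$, both $D_{il}G$ and $D_{il}e^{t\cL}F$ have the sign of $\lambda_i-\lambda_l$ or vanish. Equation~\eqref{eq:dir} therefore gives $\frac{d}{dt}\E_2[G\,e^{t\cL}F]\le0$. As $t\to\infty$, $e^{t\cL}F$ converges to the constant $\E_2F$. This proves Lemma~\ref{lem:BM}.

\section{Mean von Neumann entropy}\label{app:page}

Let $Z=\Xi\Xi^\dagger=T\rho$, with eigenvalues $x_i$, and define
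\begin{equation}
M_q(j)=\frac{\E[Z_{11}^j\,\tr Z^q]}{(n)_j}=(N+j)_q\,\langle\tr\rho^q\rangle_j .
\end{equation}
Its derivative at $q=1$ is
\begin{equation}\label{eq:Mprime}
M'(j)=(N+j)\big[\psi(N+j+1)-\langle S\rangle_j\big],
\end{equation}
and this is analytic in $j$ for $\mathrm{Re}\,j>-n$.

First take real $j\ge0$, and let $\Delta$ denote the Vandermonde determinant. By Eq.~\eqref{eq:HG}, the average of $Z_{11}^j$ at fixed eigenvalues is proportional to $\det(x_i^{\ell_k})/\Delta(x)$, where $\ell=(0,1,\ldots,m-2,m-1+j)$. Andr\'eief's identity gives
\begin{equation}
\int\det(x_i^{\ell_k})\,\Delta(x)\prod_ix_i^{n-m}e^{-x_i}dx_i\propto\Delta(\ell)\prod_k\Gamma(\ell_k+n-m+1).
\end{equation}
Multiplying the determinant by $\sum_ix_i^q$ produces the sum of the determinants in which one exponent is raised by $q$. Hence
\begin{equation}
M_q(j)=\sum_k(\ell_k+n-m+1)_q\prod_{l\ne k}\Big(1+\frac q{\ell_k-\ell_l}\Big).
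\end{equation}
Differentiating at $q=1$ gives
\begin{equation}
M'(j)=\frac{(m+j)(n+j)}{j+1}\,\psi(n+j+1)+R(j),
\end{equation}
where $R$ is rational, bounded at infinity, and has poles only among $j=-1,\ldots,-(m-1)$. The identity extends to $\mathrm{Re}\,j>-n$, and all these points lie in that half-plane. Consequently, the rational function $R(j)+\psi(n)(m+j)(n+j)/(j+1)$ has no poles. Its growth at infinity forces it to equal $(N+j)\psi(n)+c_0$ for some constant $c_0$.

Page's formula \cite{Page,Foong}, $\langle S\rangle_0=\psi(N+1)-\psi(n+1)-(m-1)/(2n)$, fixes $c_0=m(m-1)/2$. Equation~\eqref{eq:Mprime} then becomes Eq.~\eqref{eq:Sj}.

\section{Reversal of the ordering for $q>2$}\label{app:large}

Write $\delta F=\E_4F-\E_1F$, so that $\E_1S_q-\E_4S_q=\delta\,\tr f_q(\rho)$.

\emph{The case $q=3$.} Let $\mu=m-1$. Separating the first row of $\Xi$ and applying Wick's theorem to the other rows gives
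\begin{equation}
(N+j)_3\langle\tr\rho^3\rangle_j=(n+j)_3+3\mu(n+j)_2+3\mu(\mu+n)(n+j)+\mu n(\mu^2+n^2+3\mu n+1).
\end{equation}
By Lemma~\ref{lem:modes}, the same polynomial in $j$ equals
\begin{equation}
\gamma_0(N+j)_3+\gamma_2\,j(j-1)(N+j+2)+\gamma_3\,j(j-1)(j-2),
\end{equation}
where $\gamma_k$ is the value at $\lambda_*$ of the $\cH_k$ component of $\tr\rho^3$. Evaluating at $j=0$ and $j=-N-2$, and using $\gamma_0+\gamma_2+\gamma_3=1$, we find
\begin{equation}
\gamma_2=\frac{3(m-1)(n-1)(m+n)}{(N+1)(N+4)},\qquad\gamma_3=\frac{(m-1)(m-2)(n-1)(n-2)}{(N+2)(N+4)}.
\end{equation}
Equation~\eqref{eq:modes} now gives
\begin{equation}\label{eq:cubic}
\delta\,\tr\rho^3=\frac{12(m-1)(n-1)}{(N-1)N(N+1)(N+4)}\left[\frac{2(m+n)}{N+3}-\frac{(m-2)(n-2)}{N+5}\right].
\end{equation}
For $m=n=d$, the bracket is negative exactly when $(d-2)^2/(4d)>(d^2+5)/(d^2+3)$. This fails for $d=2,4,6$ and holds for $d\ge8$, which proves Theorem~\ref{thm:mean}(c).

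\emph{Large $n$.} Fix $m$ and $q$; the constants below do not depend on $n$. Put $Q_l=\sum_i(\lambda_i-1/m)^l$. Equations~\eqref{eq:lin} and \eqref{eq:cubic}, together with $\delta Q_3=\delta\,\tr\rho^3-(3/m)\,\delta Q_2$, give
\begin{equation}\label{eq:Q23}
\delta Q_2=\frac{8(m-1)}{mN^3}+O(n^{-4}),\qquad\delta Q_3=-\frac{12(m-1)(m-2)}{m^2N^3}+O(n^{-4}).
\end{equation}

To control the higher terms, let $\|F\|^2=\E_2F^2$. Under the CUE, $\sqrt n\,(r-1/m)$ converges with all its moments to a nondegenerate Gaussian. A polynomial $u(r)$ of degree at most $k\le8$ therefore satisfies $|u(1)|\le Cn^{k/2}\|u\|$. Now let $F\in\cV_8$, with components $F_k\in\cH_k$. Taking $u=\E_2[F_k|r]$ gives $|F_k(\lambda_*)|\le Cn^{k/2}\|F\|$.

In Eq.~\eqref{eq:modes} we have $\kappa_k=O(n^{-k})$. Moreover, the components with $k=0,1$ do not contribute to $\delta F$, and the COE and CSE coefficients at $k=2$ differ by $O(n^{-3})$. Hence
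\begin{equation}\label{eq:bounds}
|\E_\beta F|\le C\|F\|,\qquad|\delta F|\le Cn^{-3/2}\|F\|\qquad(F\in\cV_8).
\end{equation}
The entries of $T(\rho-\openone/m)=Z-(T/m)\openone$ are sums of $n$ independent centred variables with all moments finite, and $T$ is independent of $\rho$. This gives $\|Q_l\|=O(n^{-l/2})$. By Eq.~\eqref{eq:bounds}, $\delta Q_l=O(n^{-7/2})$ for $4\le l\le7$, and $\E_\beta Q_8=O(n^{-4})$.

The function $f_q$ is bounded on $[0,1]$ and smooth near $1/m$. It thus differs from its seventh-order Taylor polynomial at $1/m$ by at most $C(x-1/m)^8$ throughout $[0,1]$. We conclude that
\begin{equation}
\delta\,\tr f_q(\rho)=\tfrac12f_q''(1/m)\,\delta Q_2+\tfrac16f_q'''(1/m)\,\delta Q_3+O(n^{-7/2}).
\end{equation}
Inserting Eq.~\eqref{eq:Q23}, $f_q''(1/m)=qm^{2-q}$ and $f_q'''(1/m)=q(q-2)m^{3-q}$ gives Eq.~\eqref{eq:asym}, and completes the proof of Theorem~\ref{thm:mean}.

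\begin{thebibliography}{99}
\bibitem{Skinner} B. Skinner, J. Ruhman, and A. Nahum, Phys. Rev. X \textbf{9}, 031009 (2019).
\bibitem{Li} Y. Li, X. Chen, and M. P. A. Fisher, Phys. Rev. B \textbf{98}, 205136 (2018).
\bibitem{Chan} A. Chan, R. M. Nandkishore, M. Pretko, and G. Smith, Phys. Rev. B \textbf{99}, 224307 (2019).
\bibitem{Dyson} F. J. Dyson, J. Math. Phys. \textbf{3}, 140 (1962).
\bibitem{KRS} T. Kalsi, A. Romito, and H. Schomerus, \emph{Three-fold way of entanglement dynamics in monitored quantum circuits}, arXiv:2201.12259.
\bibitem{Musz} M. Musz, M. Ku\'s, and K. \.Zyczkowski, Phys. Rev. A \textbf{87}, 022111 (2013).
\bibitem{Zanardi} P. Zanardi, C. Zalka, and L. Faoro, Phys. Rev. A \textbf{62}, 030301 (2000).
\bibitem{Gorin} T. Gorin and T. H. Seligman, J. Opt. B \textbf{4}, S386 (2002).
\bibitem{Abreu} R. F. Abreu and R. O. Vallejos, \emph{Statistical bounds on the dynamical production of entanglement}, arXiv:quant-ph/0703057.
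\bibitem{HunterJones} N. Hunter-Jones, \emph{Operator growth in random quantum circuits with symmetry}, arXiv:1812.08219.
\bibitem{Tan} Z. Tan and P. W. Brouwer, \emph{Operator spreading in random unitary circuits with orthogonal/symplectic-invariant gate distributions}, arXiv:2606.03956.
\bibitem{Khanna} K. Khanna, A. Kumar, R. Vasseur, and A. W. W. Ludwig, \emph{Random quantum circuits with time-reversal symmetry}, arXiv:2501.13161.
\bibitem{Lloyd} S. Lloyd and H. Pagels, Ann. Phys. (N.Y.) \textbf{188}, 186 (1988).
\bibitem{Page} D. N. Page, Phys. Rev. Lett. \textbf{71}, 1291 (1993).
\bibitem{Foong} S. K. Foong and S. Kanno, Phys. Rev. Lett. \textbf{72}, 1148 (1994).
\bibitem{Nielsen} M. A. Nielsen, Phys. Rev. Lett. \textbf{83}, 436 (1999).
\bibitem{Jain} V. Jain, M. Kwan, and M. Michelen, \emph{Entangled states are typically incomparable}, arXiv:2406.03335.
\bibitem{Pereyra} P. Pereyra and P. A. Mello, J. Phys. A \textbf{16}, 237 (1983).
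\bibitem{MOA} A. W. Marshall, I. Olkin, and B. C. Arnold, \emph{Inequalities: Theory of Majorization and Its Applications}, 2nd ed. (Springer, New York, 2011).
\bibitem{Strassen} V. Strassen, Ann. Math. Statist. \textbf{36}, 423 (1965).
\bibitem{KKO} T. Kamae, U. Krengel, and G. L. O'Brien, Ann. Probab. \textbf{5}, 899 (1977).
\bibitem{Rinott} Y. Rinott, Israel J. Math. \textbf{15}, 60 (1973).
\bibitem{Karlin} S. Karlin and A. Novikoff, Pacific J. Math. \textbf{13}, 1251 (1963).
\bibitem{Harris} T. E. Harris, Ann. Probab. \textbf{5}, 451 (1977).
\bibitem{Herbst} I. Herbst and L. Pitt, Probab. Theory Relat. Fields \textbf{87}, 275 (1991).
\bibitem{Baker} T. H. Baker and P. J. Forrester, Duke Math. J. \textbf{95}, 1 (1998).
\bibitem{Rosler} M. R\"osler, Commun. Math. Phys. \textbf{192}, 519 (1998).
\end{thebibliography}

\end{document}
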